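# Weak Tails of Lateral Inhibition in PCA Networks with a Dominant Component: Crystals below Range √3, Undecidability above It

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brause (1996) argued that in a planar PCA network with inhibition radius $R$, the neurons that learn the first principal component form a hexagonal crystal. This paper determines how far that picture survives when the inhibition has a weak tail between the distances $R$ and $\rho R$. The neurons lie on the triangular lattice, $R$ is an integer, and the first eigenvalue $\lambda_1$ is sufficiently dominant. Either the remaining input is white and high-dimensional, or the second eigenvalue is simple and the inhibition is of order $1/\lambda_1$.

The threshold is $\rho=\sqrt3$. Below it, every sufficiently weak tail admits a ground state in which the first component occupies a nearly hexagonal lattice. Above it, for all sufficiently large $R$, there are arbitrarily weak, isotropic, nonincreasing tails for which no ground state is periodic. Within this class of tails the existence of a periodic ground state is undecidable, and the smallest period, when there is one, has no computable bound in terms of $R$.

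**Keywords** Principal component analysis, Lateral inhibition, Cellular neural network, Ground state, Wang tiles, Undecidability.

## 1. INTRODUCTION

A sensor chip that encodes its own signals should consist of identical cells with short connections. If the best weights of such an array repeat periodically, they can be computed once and copied over the chip. It is therefore useful to know which patterns of lateral inhibition guarantee a periodic optimum.

### 1.1 The Hexagonal Picture

In the network of Brause (1996), linear neurons maximize their output variance and pay for squared correlations with all neurons inside a radius $R$. In his Section 4.4, Brause reasons that the neurons tuned to the first eigenvector repel each other and settle into a hexagonal packing. He proposes to store such lowest-energy structures in read-only memory.

His reasoning assumes that inhibition stops abruptly at $R$. We allow it to continue weakly up to $\rho R$. For the two input classes of Section 2.2, both with a dominant first eigenvalue, we prove the following.

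- For $\rho<\sqrt3$ and sufficiently weak tails, some lattice is optimal, and it is found by optimizing a single triangle (Theorem 1).
- For $\rho>\sqrt3$ and large $R$, an arbitrarily weak nonincreasing tail can enforce the rules of any set of Wang tiles that tiles the plane (Theorem 2). Periodicity can then fail, and no algorithm decides whether it does.

These results concern global minima of the objective function. They make no assertion about convergence of the learning rule.

### 1.2 Periodic and Aperiodic Ground States

For pure hard-core exclusion on the triangular lattice, the periodic ground states are hexagonal sublattices (Mazel, Stuhl & Suhov, 2018). Blanc and Lewin (2015) survey crystallization for other interactions.

The idea of turning aperiodic tiles (Berger, 1966) into an energy without periodic ground states is due to Radin (1985); see also Miękisz (1997). These models use many species and interactions that depend on direction. In one dimension, periodicity can be destroyed by small oscillating perturbations (Hamrick & Radin, 1979) or by interactions of infinite range (van Enter, Koivusalo & Miękisz, 2020). Sütő (2005) found isotropic long-range potentials whose aperiodic ground states coexist with periodic ones. For a hard core with a repulsive ramp, Jagla (1998) reported a random quasicrystal at a parameter value where competing structures tie.

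Our interaction must be monotone, arbitrarily weak outside the core, and confined to two shells of neighbours. Theorem 1 shows that one shell cannot suffice. We borrow the Delaunay approach to disc packing (Chang & Wang, 2010) and the practice of charging error terms to defects (Theil, 2006). Encoding symbols in the positions of a single shape is familiar from translational tilings (Greenfeld & Tao, 2024). We must also exclude mixtures of eigenvectors, which can be equilibria of laterally inhibited networks (Leen, 1991).

## 2. THE NETWORK MODEL

### 2.1 The Objective Function

Let $\Lambda$ be the lattice generated by unit vectors $f_1,f_2$ at an angle of $60^\circ$. Neuron $i\in\Lambda$ has a unit weight vector $\mathbf w_i\in\mathbb R^n$. All neurons receive the same input, whose autocorrelation matrix $\mathbf C$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$ and orthonormal eigenvectors $\mathbf e_k$. We use Brause's objective function (2.6) with a distance-dependent inhibition factor:

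$$E=\frac14\sum_i\sum_{j\ne i}bJ(|i-j|)\,(\mathbf w_i^T\mathbf C\mathbf w_j)^2-\frac12\sum_i\mathbf w_i^T\mathbf C\mathbf w_i. \tag{2.1}$$

A state is *periodic* if it is invariant under $L\Lambda$ for some positive integer $L$, called a period. Sums and areas are then taken over one period cell, regarded as a torus. We may replace $L$ by a multiple and assume $L>8R$.

Let $E_*$ be the infimum of the energy per neuron over periodic states. A *ground state* is a state whose energy per neuron, averaged over growing rhombi, tends to $E_*$. No state does better, because repeating a large rhombus periodically changes only boundary terms.

### 2.2 The Inhibition Profile and the Input

Let $R$ be a positive integer, $0<\sigma\le1/50$ and $1<\rho\le2$. An *$(R,\sigma,\rho)$-profile* is a function $J$ with

$$J(r)=J_0\ge2\quad(r<R),\qquad 0\le J(r)\le\sigma\quad(R\le r<\rho R),\qquad J(r)=0\quad(r\ge\rho R).$$

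Brause's sharp radius is the case of a zero tail.

Let $d$ be the number of lattice points within distance $2R$ of the origin, and put $\Sigma_J=\sum_{j\ne0}J(|j|)$. Normalize $\lambda_2=1$ and write $\lambda=\lambda_1$. Throughout the paper, one of the following cases is assumed.

**(W) White background.** Here $\lambda_2=\dots=\lambda_n$, $n>d$ and $\lambda\ge8d^3$. We set $b=(\lambda-1)/\lambda^2$. Any $J_0\ge2$ is allowed, which includes Brause's regime $bJ_0>2/\lambda_{\min}$.

**(S) Simple second eigenvalue.** Here $\lambda_3<1$ and $\lambda\ge8d^3/(1-\lambda_3)$, with $\lambda_3=0$ if $n=2$. We set $J_0=2$ and $b=(\lambda-1)/(\lambda^2+1-\Sigma_J)$.

In both cases $b\approx1/\lambda$ fixes the unit of inhibition.

### 2.3 From Weights to Point Patterns

Call $X\subset\Lambda$ a *packing* if its points are at least $R$ apart. Appendix A shows that minimizing eqn (2.1) is equivalent to minimizing

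$$H(X)=-|X|+\sum_{\{x,y\}\subset X}J(|x-y|) \tag{2.2}$$

over packings. Here $X$ is the set of neurons with $\mathbf w_i=\pm\mathbf e_1$. In particular, a periodic ground state exists exactly when a periodic packing attains the infimum of $H$ per unit area.

### 2.4 The Local Energy

Fix $0<\eta\le1/100$. Appendix B divides a periodic packing into *regular* points and $Z$ irregular points. A regular point $x$ is surrounded by six triangles $xy_jy_{j+1}$, with indices modulo 6, whose sides lie in $[R,(1+\eta)R]$. These triangles form its *star*, of area $A(x)$.

A star has six *spokes* $xy_j$, six *rims* $y_jy_{j+1}$ and six *chords* $y_{j-1}y_{j+1}$. For a number $P>0$, which acts as a pressure, define

$$h(x)=\frac{PA(x)}3-1+\frac13\sum_{\rm spokes}J+\frac16\sum_{\rm rims}J+\frac12\sum_{\rm chords}J. \tag{2.3}$$

All stars belong to one triangulation. An edge is a spoke of at most two stars and a rim of at most two. A chord crosses exactly one edge and belongs only to stars centred at the ends of that edge. Thus no pair receives total weight greater than one.

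Since $J\ge0$, the area bound of Appendix B gives a constant $c=c(\eta)\in(0,1/6]$ such that

$$H(X)+P\cdot{\rm Area}\ \ge\sum_{x\ \rm regular}h(x)+\Big((1+c)P\frac{\sqrt3}2R^2-1\Big)Z. \tag{2.4}$$

## 3. SHORT TAILS

**Theorem 1:** *For every $1<\rho<\sqrt3$ there is $\sigma>0$ with the following property. For every integer $R\ge1$, every $(R,\sigma,\rho)$-profile and every input of class (W) or (S), there is a periodic ground state in which the first component occupies a sublattice of $\Lambda$. This sublattice is generated by a triangle with sides in $[R,1.01R]$.*

**Proof:** Call a triangle admissible if its vertices lie in $\Lambda$ and its sides lie in $[R,(1+\eta)R]$. As $\eta\to0$, the lattice it generates is the image of $R\Lambda$ under a linear map uniformly close to an isometry. Choose $\eta\le1/100$, depending only on $\rho$, so that every nonzero vector of this lattice, apart from the six side vectors, has length at least $\rho R$. Put

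$$P=\max_{T\ \rm admissible}\ \frac{1-\sum_{\text{sides of }T}J}{2\,{\rm area}(T)}. \tag{3.1}$$

The lattice generated by a maximizing triangle has $H/{\rm Area}=-P$.

In any periodic packing, a regular point satisfies

$$h(x)\ge\frac16\sum_{T\ni x}\Big(2P\,{\rm area}(T)-1+\sum_{\text{sides of }T}J\Big)\ge0.$$

The equilateral triangle of side $R$ gives $P\frac{\sqrt3}2R^2\ge1-3\sigma$. Choose $\sigma\le1/50$ with $(1+c)(1-3\sigma)\ge1$. Then eqn (2.4) gives $H/{\rm Area}\ge-P$ for every periodic packing. Q.E.D.

Up to translation, eqn (3.1) compares only $O(R^4)$ triangles. For a zero tail it returns Brause's hexagonal structure.

## 4. LONG TAILS

A *Wang tile* is a unit square with coloured sides. A tiling places translates of tiles from a finite set $\mathcal T$ on $\mathbb Z^2$ so that touching sides agree. It is periodic if it has two independent periods. We identify $\mathbb Z^2$ with $\Lambda$ through $f_1,f_2$.

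**Theorem 2:** *Let $\sqrt3<\rho\le2$ and $0<\sigma\le1/50$, and let $\mathcal T$ tile the plane. There is $R_0$ such that every integer $R\ge R_0$ admits a nonincreasing $(R,\sigma,\rho)$-profile with the following property. For every input of class (W) or (S), the network has a ground state, and it has a periodic ground state if and only if $\mathcal T$ has a periodic tiling.*

*For fixed $\sigma$ and $\rho$, the bound $R_0$ is computable from $\mathcal T$. The tail values at lattice distances are rational and computable from $\mathcal T$ and $R$.*

The proof occupies Sections 4.1 to 4.3.

### 4.1 Tiles as Displacements

A *type* consists of a *position* in $\Lambda/7\Lambda$ and a tile. Number the types $\tau_1,\tau_2,\dots$ and give them the offsets

$$o(\tau_k)=100^{2k}f_1+100^{2k+1}f_2. \tag{4.1}$$

Let the integer $M$ bound their lengths, and put

$$N=R+4M,\qquad \varepsilon=1/N,\qquad \theta=8M\varepsilon.$$

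A tiling assigns a type $\tau(\xi)$ to each $\xi\in\Lambda$. Its *coded pattern* is $\{N\xi+o(\tau(\xi))\}$, which is a packing in $\Lambda$.

From now on we measure lengths in units of $N$ and write $q$ for a squared distance. In a packing, $q\ge(R/N)^2\ge1-\theta$.

A *bond* is an unordered pair of types $B=\{\tau,\tau'\}$ whose positions differ by a lattice vector $v$, directed from $\tau$ to $\tau'$, with $|v|^2=1$ (a *short* bond) or $|v|^2=3$ (a *long* bond). For $v=\pm f_1,\pm f_2$ we also require the two tiles to match. With $\delta_B=o(\tau')-o(\tau)$, the squared length of the bond is

$$\ell_B=|v+\varepsilon\delta_B|^2=|v|^2+\varepsilon t_B+\varepsilon^2|\delta_B|^2,\qquad t_B=2v\cdot\delta_B\in\mathbb Z. \tag{4.2}$$

Different bonds have different *labels* $t_B$, as shown at the start of Appendix C.

We choose the constants in the following order.

1. Take the absolute constant $\eta$ of Appendix D, and $c=c(\eta)$.
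2. Take a rational $s$ with $0<s\le\min(\sigma/3,c/100)$.
3. Require $R\ge K_0M^2$, where $K_0$ is sufficiently large in terms of $s$ and $\rho$.

Since $\theta^2/\varepsilon=64M^2/N$, the last step makes $\theta/s$ and $\theta^2/(s\varepsilon)$ as small as we wish. In particular, $\ell_B$ lies within $\theta$ of $|v|^2$, and the numbers $\ell_B$ are at least $\varepsilon/2$ apart. All constants in $O(\cdot)$ below are absolute.

### 4.2 The Profile

A nonincreasing profile has no wells of its own. We give it a slope that balances the pressure exactly, and cut shallow wells into that slope. Put

$$a=\frac{1-18s-6s\theta}{3(1+\theta)}\ge\frac14,\qquad P_0=3a+12s,\qquad P=\frac{2P_0}{\sqrt3},$$

$$F_2(q)=s(3+\theta-q),\qquad F_1(q)=F_2(q)+a(1+\theta-q).$$

Comparing coefficients gives, for every $q$,

$$P_0\,q-1+3F_1(q)+3F_2(3q)=0. \tag{4.3}$$

Let $\nu_B=(a+s)\varepsilon^2|\delta_B|^2$ for short bonds and $\nu_B=s\varepsilon^2|\delta_B|^2$ for long bonds. Outside the core, the value of $J$ at squared distance $q$ is defined to be

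$$\varphi(q)=\max\{0,\ F_1(q)+g(q),\ F_2(q)+g(q)\},\qquad g(q)=\min_B\Big(\nu_B+\frac s2|q-\ell_B|\Big). \tag{4.4}$$

The function $g$ has Lipschitz constant $s/2$, while $F_1$ and $F_2$ have slopes at most $-s$. Hence $\varphi$ is nonincreasing. Its height is at most $\varphi(1-\theta)=2s+O(\theta)\le\sigma$. It vanishes for $q\ge3+4\theta$, as one sees by bounding $g$ with any long bond. For large $K_0$ we therefore have an $(R,\sigma,\rho)$-profile, and the computability claims follow from the formulas.

Since $\nu_B=O(\theta^2)$, the separation of the bond lengths gives

$$g(q)=\nu_B+\frac s2|q-\ell_B|\quad\text{if }|q-\ell_B|\le\frac{\varepsilon}{10},\qquad g(q)\ge\frac{s\varepsilon}{20}\quad\text{if there is no such }B. \tag{4.5}$$

Consequently $\varphi(\ell_B)=F_1(1+\varepsilon t_B)$ for a short bond, and $\varphi(\ell_B)=F_2(3+\varepsilon t_B)$ for a long bond.

In a coded pattern, only first and second neighbours interact. Each point accounts for three short and three long bonds, and the labels telescope along lattice lines. The mean energy per point is thus $-1+3F_1(1)+3F_2(3)=-P_0$. Hence

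$$\text{every coded pattern has energy }-P\text{ per unit area.} \tag{4.6}$$

### 4.3 The Lower Bound

Let $X$ be any periodic packing. Call a point *good* if it is regular and each of the 18 squared lengths in its star lies within $\varepsilon/10$ of some $\ell_B$. Each of these segments then has a unique bond. Let $\Delta(x)$ be the largest of the 18 errors. Call all other points *bad*, and let $Z'$ be their number.

Appendix C shows that the bonds of a good star assign types to its seven points, just as in a coded pattern. Good stars agree on the types of any triangle they share.

List the offsets of the six outer types as $o_0,\dots,o_5$, counterclockwise by position. With $\wedge$ denoting the determinant, define

$$\Phi(x)=\frac{P_0\varepsilon^2}{3\sqrt3}\sum_j o_j\wedge o_{j+1}. \tag{4.7}$$

Appendix D proves

$$h(x)\ge\Phi(x)+\frac{s\Delta(x)}{24}\quad(x\text{ good}),\qquad h(x)\ge\frac{s\varepsilon}{200}\quad(x\text{ regular and bad}). \tag{4.8}$$

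By eqn (4.3) at $q=1$, we have $P_0\ge1-6s-\theta$. The coefficient of $Z$ in eqn (2.4) is therefore at least

$$(1+c)(1-6s-\theta)(1-\theta)-1\ge c/2\ge s\varepsilon/200.$$

Each term of eqn (4.7) is $O(\theta^2)$ and belongs to a rim $yz$ of $x$. Let $x'$ be the other apex across $yz$, and suppose that $x,y,z,x'$ are all good. The star of $y$ shows that the positions of $x$ and $x'$ lie on opposite sides of the edge joining the positions of $y$ and $z$. The sums $\Phi(x)$ and $\Phi(x')$ traverse this edge in opposite directions, so its two terms cancel.

Every uncancelled term has a bad point within distance 3 of $x$. Since $X$ is a packing, there are $O(Z')$ such terms. Their total $O(\theta^2Z')$ is small compared with $s\varepsilon Z'$, and eqn (2.4) becomes

$$H(X)+P\cdot{\rm Area}\ \ge\ \frac{s\varepsilon}{400}Z'+\frac s{24}\sum_{x\ \rm good}\Delta(x)\ \ge\ 0. \tag{4.9}$$

By eqns (4.6) and (4.9), the infimum of $H$ per unit area is $-P$. Every tiling thus gives a ground state, and a periodic tiling gives a periodic one.

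Conversely, suppose that a periodic packing $X$ attains $-P$. Then $X$ is nonempty and all its points are good. Every neighbour of a point of $X$ in the triangulation again lies in $X$, so the stars cover the plane.

The positions define a simplicial map from this triangulation to the triangulated torus with vertex set $\Lambda/7\Lambda$. The map is bijective on every star and is therefore a covering. Since the plane is simply connected, it lifts to an isomorphism onto the triangulation of $\Lambda$. Every edge carries a short bond, so the types give a valid Wang tiling.

A period of $X$ preserves lengths and hence types. It therefore acts on $\Lambda$ as a deck transformation, that is, a translation by an element of $7\Lambda$. The tiling is thus invariant under a sublattice whose index is the number of points of $X$ per period cell. This proves Theorem 2. Q.E.D.

### 4.4 Consequences for Stored Weights

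We use two published results. There is a finite set of Wang tiles that tiles the plane but has no periodic tiling (Berger, 1966); eleven tiles suffice (Jeandel & Rao, 2021). No algorithm decides whether a given finite set of Wang tiles has a periodic tiling (Gurevich & Koryakov, 1972).

**Corollary:** *Fix $\sqrt3<\rho\le2$ and $0<\sigma\le1/50$. Consider nonincreasing $(R,\sigma,\rho)$-profiles with inputs of class (W) or (S).*

*(a) For every sufficiently large integer $R$, some such profile has no periodic ground state.*

*(b) No algorithm decides, from $R$ and the rational values of a profile at lattice distances, whether a periodic ground state exists. This holds already for two input lines.*

*(c) Among the profiles that have a periodic ground state, the smallest period is not bounded by any computable function of $R$.*

**Proof:** For (a), apply Theorem 2 to an aperiodic tile set.

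For (b), adjoin to a given set $\mathcal T$ a fixed aperiodic set with new colours. The union always tiles the plane, and it does so periodically exactly when $\mathcal T$ does. Apply Theorem 2, for example with $\mathbf C={\rm diag}(8d^3,1)$.

For (c), a ground state of period $L$ yields a tiling whose period lattice has index at most $L^2$. A computable bound on $L$ would make periodic tileability decidable by finite search. Q.E.D.

## 5. CONCLUSION

For weak tails and inputs of class (W) or (S), the crystal picture holds up to the second-neighbour distance of the hexagonal packing. Below $\sqrt3R$, one triangle determines an optimal pattern for the first component. Beyond that distance, even isotropy and monotonicity do not guarantee periodicity: there are profiles for which every periodic table of weights is beaten by another one.

The coded patterns are small modulations of a hexagonal lattice, and the radii in Theorem 2 are very large. The smallest radius that permits aperiodicity remains open, as do the endpoint $\rho=\sqrt3$ and the case of strong tails of shorter range.

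## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $J$, $b$ | inhibition profile and its unit |
| $R$, $\sigma$, $\rho$ | core radius, tail height, relative tail range |
| $E$, $H$ | network energy, pattern energy |
| $P$ | pressure |
| $A(x)$, $h(x)$ | area and local energy of a star |
| $o(\tau)$, $M$ | offset of a type, bound on the offsets |
| $N$, $\varepsilon$, $\theta$ | spacing of a coded pattern, $1/N$, $8M/N$ |
| $\ell_B$, $t_B$ | squared length and label of a bond |

## APPENDIX A: THE REDUCTION TO POINT PATTERNS

**Theorem:** *In cases (W) and (S) there are constants $E_0$ and $\mu>0$ with the following properties. On a torus with $m$ neurons, $\min 2E=E_0m+\mu\min H$, where $H$ is minimized over packings. In every minimizer of $E$, each weight equals $\pm\mathbf e_1$ or is orthogonal to it, and the neurons of the first kind form a packing that minimizes $H$. Every packing $X$ is realized by a state with $2E=E_0m+\mu H(X)$, and likewise per neuron on the infinite lattice.*

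**Proof:** Extend $H$ to all subsets of the torus, using the core value $J_0=2$. Deleting a point that is closer than $R$ to another lowers $H$ by at least 1, so all minimizers are packings.

Put $p_i=(\mathbf w_i^T\mathbf e_1)^2$ and $u_i=p_i(1-p_i)$. Form a random set $I$ by including each $i$ independently with probability $p_i$. We first show

$$\mathbb E\,H(I)\ge\min H+\frac1{2d^2}\sum_iu_i. \tag{A.1}$$

Call a site *improvable* for a set if changing its membership lowers $H$ by at least $1/2$. Fix $i$, and consider the points of $I\cup\{i\}$ within distance $2R$ of $i$. If two of them are closer than $R$, they are improvable for $I\cup\{i\}$. Otherwise there are at most 25 of them, by comparing disc areas. Since $25\sigma\le1/2$, the site $i$ is then improvable for $I\setminus\{i\}$.

Thus, with probability at least $\min(p_i,1-p_i)\ge u_i$, the set $I$ has an improvable site within $2R$ of $i$. The expected number of improvable sites is at least $\sum u_i/d$. At least a fraction $1/d$ of these sites can be chosen pairwise more than $2R$ apart, and their improvements add. This proves eqn (A.1).

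Let $\mathbf z_i$ be the part of $\mathbf w_i$ orthogonal to $\mathbf e_1$, and put $\zeta_{ij}=\mathbf z_i^T\mathbf C\mathbf z_j$. Since $\zeta_{ij}^2\le(1-p_i)(1-p_j)$,

$$(\mathbf w_i^T\mathbf C\mathbf w_j)^2\ge\lambda^2p_ip_j+\zeta_{ij}^2-\lambda(u_i+u_j). \tag{A.2}$$

In case (W), lower $J_0$ to 2 and discard $\zeta_{ij}^2$. The variance of neuron $i$ is $1+(\lambda-1)p_i$, and now $\Sigma_J\le2d$. With $E_0=-1$ and $\mu=\lambda-1$, we obtain

$$2E\ge E_0m+\mu\Big(\mathbb E\,H(I)-\frac{2d}\lambda\sum_iu_i\Big). \tag{A.3}$$

In case (S), let $r_i$ be the squared length of the part of $\mathbf w_i$ orthogonal to both $\mathbf e_1$ and $\mathbf e_2$. Then

$$\mathbf w_i^T\mathbf C\mathbf w_i\le1+(\lambda-1)p_i-(1-\lambda_3)r_i,\qquad \zeta_{ij}^2\ge(1-p_i)(1-p_j)-2(r_i+r_j).$$

After substitution, $r_i$ has coefficient $1-\lambda_3-2b\Sigma_J$. This is positive because $b\le1/\lambda$. The other terms give eqn (A.3) with

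$$E_0=b\Sigma_J/2-1,\qquad \mu=b(\lambda^2+1)=\lambda-1+b\Sigma_J.$$

In both cases $2d/\lambda\le1/(4d^2)$, so eqns (A.1) and (A.3) yield

$$2E\ge E_0m+\mu\Big(\min H+\frac1{4d^2}\sum_iu_i\Big).$$

Conversely, given a packing $X$, put $\mathbf w_i=\mathbf e_1$ on $X$. In case (S), put $\mathbf e_2$ elsewhere. In case (W), assign $\mathbf e_2,\dots,\mathbf e_n$ greedily to the other neurons so that those within distance $2R$ differ. This is possible because $n>d$, and it leaves every core pair uncorrelated. In both cases $2E=E_0m+\mu H(X)$.

The minima therefore agree. A minimizer of $E$ has all $u_i=0$, and eqn (A.3) shows that its pattern minimizes $H$. Q.E.D.

## APPENDIX B: THE AREA OF A PACKING

**Theorem:** *For $0<\eta\le1/100$ there is $c\in(0,1/6]$ with the following property. Every periodic packing splits into regular points and $Z$ irregular points. The stars of the regular points have their vertices in the packing, have spokes and rims in $[R,(1+\eta)R]$, and belong to one periodic triangulation of the plane. Moreover,*

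$${\rm Area}\ge\sum_{x\ \rm regular}\frac{A(x)}3+(1+c)\frac{\sqrt3}2R^2Z.$$

**Proof:** Scale to $R=1$. Add $V$ auxiliary points of the plane per period cell until the packing is maximal, and take a periodic Delaunay triangulation. It has $2(|X|+V)$ triangles per cell, each with sides at least 1 and circumradius at most 1.

All angles are at least $30^\circ$, so the largest lies between $60^\circ$ and $120^\circ$. Each triangle therefore has area at least $\sqrt3/4$. Equality holds only for the side lengths $(1,1,1)$ and $(1,1,\sqrt3)$.

Call a triangle *tight* if all its sides are at most $1+\eta$. Call it *large* if a side longer than $1+\eta$ faces an angle of at most $90^\circ$. Neither equality case is a limit of large triangles. By compactness, large triangles have area at least $\sqrt3/4+c_1$, where $c_1=c_1(\eta)>0$.

A triangle that is neither tight nor large is obtuse. Its neighbour across the longest side is large, because opposite Delaunay angles sum to at most $180^\circ$. Hence, if $U$ triangles are not tight, at least $U/4$ are large. Thus

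$${\rm Area}\ge\frac{\sqrt3}2(|X|+V)+\sum_{T\ \rm tight}\Big({\rm area}(T)-\frac{\sqrt3}4\Big)+\frac{c_1U}4.$$

Call $x\in X$ regular if all triangles at $x$ are tight and have their vertices in $X$. There are six such triangles, since their angles are within $2^\circ$ of $60^\circ$. The sum over tight triangles is at least $\sum_{\rm regular}(A(x)/3-\sqrt3/2)$.

An auxiliary point has at most six other points within distance $1+\eta$, so $Z\le3U+6V$. The claim follows with $c=\min(1/6,c_1/12)$. Q.E.D.

## APPENDIX C: READING THE TILES FROM THE DISTANCES

Consider a relation $\sum\omega_Bt_B=0$ with at most six terms and coefficients $\omega_B=\pm1$. Repeated bonds are allowed. Let $v_B(\tau)$ be the vector of $B$ directed towards its type $\tau$, and define the force

$$G_\tau=\sum_{B\ni\tau}\omega_Bv_B(\tau).$$

The relation reads $\sum_\tau2G_\tau\cdot o(\tau)=0$. By eqn (4.1), this is an expansion in distinct powers of 100. Its digits $2G_\tau\cdot f_i$ are integers of modulus at most 18, so all of them vanish:

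$$G_\tau=0\quad\text{for every type }\tau. \tag{C.1}$$

In particular, distinct bonds have distinct labels, since one of them contains a type that the other does not.

**Theorem:** *The seven points of a good star can be given types so that the bond of each of its 18 segments is the pair of types at its ends. The positions of the outer points run once around the position of the centre. Two good stars assign the same types to a shared triangle.*

**Proof:** *Step 1: a relation for each rhombus.* Euler's quadrilateral identity for $x,y_{j-1},y_j,y_{j+1}$ states

$$\sum_{\rm four\ sides}q-q(xy_j)-q(y_{j-1}y_{j+1})=|x-y_{j-1}+y_j-y_{j+1}|^2.$$

A good star lies within $O(\theta)$ of a regular unit hexagon with its centre, so the right side is $O(\theta^2)$. Insert eqn (4.2). The total error is at most $6\varepsilon/10+O(\theta^2)<\varepsilon$, and the labels are integers. Hence

$$\sum_{\rm four\ sides}t_B-t_{\rm spoke}-t_{\rm chord}=0,$$

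and eqn (C.1) applies.

*Step 2: the six bonds form a rhombus.* Project each bond to its pair of positions, called a *bar*. Add the coefficients of coinciding bars and discard bars with coefficient zero. The forces still balance at each position, and the single long bar survives. Its connected component lifts to the plane, because every cycle has length at most $5+\sqrt3<7$.

Every vertex of this component has degree at least two. At an extreme point of its convex hull the bars are pairwise nonparallel, so the degree is at least three. There are consequently at least three extreme points and at least four vertices. Five vertices would require a degree sum of at least 13, whereas six bars give at most 12.

The component therefore has four vertices, three of them of degree three, and is a complete graph. With five unit bars and one long bar, it is a rhombus of two unit triangles together with its diagonals.

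Balance at the ends of the long diagonal gives coefficient $+1$ to all four sides. The spoke, whose coefficient is $-1$, is thus the short diagonal. At each corner three pairwise nonparallel forces meet, and no nonempty proper subset of them balances. By eqn (C.1), the three bonds have the same type at that corner.

*Step 3: the rhombi form a star.* Let $\alpha_j$ and $\gamma_j$ be the bars of $xy_j$ and $y_jy_{j+1}$. Rhombus $j$ has short diagonal $\alpha_j$ and the four distinct sides $\alpha_{j-1},\gamma_{j-1},\gamma_j,\alpha_{j+1}$, in some order.

In rhombus $j+1$, the bar $\alpha_{j+1}$ is the short diagonal and $\gamma_j$ is a side, so they meet at $60^\circ$. It follows that $\alpha_j,\gamma_j,\alpha_{j+1}$ bound one triangle $T_j$ of rhombus $j$. Its other triangle is $T_{j-1}$.

Since $\alpha_j\ne\alpha_{j+1}$, the triangles $T_0,\dots,T_5$ form a closed walk without backtracking in the dual honeycomb graph. The walk lifts to the plane because $6/\sqrt3<7$. The only such walks of six steps go around a hexagon, so the six triangles surround one position.

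Give $x$ the type at that position, and give $y_j$ the type at the other end of its spoke. By Step 2, all 18 bonds agree with this assignment.

Finally, the type of a vertex of a triangle is the unique type common to the bonds of its two incident sides. It therefore does not depend on the star used. Q.E.D.

## APPENDIX D: THE ENERGY OF A STAR

**Theorem:** *There is an absolute constant $\eta\in(0,1/100]$ for which eqn (4.8) holds, with the remaining constants chosen as in Section 4.1.*

**Proof:** Let $S$ be the expression (2.3) with $J$ replaced by $F_1$ on spokes and rims and by $F_2$ on chords. Write $\kappa_e\in\{\frac13,\frac16,\frac12\}$ for the weight of segment $e$. By eqn (4.4),

$$h\ge S+\sum_e\kappa_e\,g(q_e). \tag{D.1}$$

Use $A=\frac12\sum_j(y_j-x)\wedge(y_{j+1}-x)$, with the outer points in counterclockwise order. Eqn (4.3) at $q=0$ shows that $S$ has no constant term. Thus $S$ is a quadratic form in the seven points. It has bounded coefficients and is invariant under translations and rotations.

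By eqn (4.3), $S$ vanishes on every regular hexagon with its centre. Fix $x=0$. By sixfold symmetry, the gradient at such a hexagon is a combination of an infinitesimal dilation and an infinitesimal rotation. Since $S$ vanishes along both motions, the gradient is zero. For every displacement $u$ of the seven points we therefore have

$$S(\text{regular hexagon with centre}+u)=S(u). \tag{D.2}$$

By the law of cosines, two nearly regular stars whose squared spokes and rims differ by at most $\delta$ can be superposed with error $O(\delta)$. Let $D$ be the largest value of $|q_e-1|$ over the spokes and rims. Then eqn (D.2) gives $|S|\le KD^2$ for an absolute constant $K$.

Set $\eta=\min(1/100,\,1/(300K))$. Every spoke and rim has $1-\theta\le q_e\le(1+\eta)^2$, so $D\le3\eta$. There are three cases.

*Case 1: $x$ is bad and $D\ge2\theta$.* Some spoke or rim has $q=1+D$. For this segment,

$$\varphi(q)\ge F_2(q)=F_1(q)+a(D-\theta)\ge F_1(q)+D/8.$$

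Hence $h\ge D/48-KD^2\ge D/100\ge s\varepsilon/200$.

*Case 2: $x$ is bad and $D<2\theta$.* Some squared length is farther than $\varepsilon/10$ from every $\ell_B$. Eqns (4.5) and (D.1) give

$$h\ge s\varepsilon/120-4K\theta^2\ge s\varepsilon/200.$$

*Case 3: $x$ is good.* Form the *ideal star* by displacing the centre and vertices of the unit lattice hexagon by $\varepsilon$ times the offsets of the types from Appendix C. Its squared lengths are exactly the numbers $\ell_B$.

After an isometry, the actual star lies within $O(\Delta)$ of the ideal one, and both lie within $O(\theta)$ of the regular one. A reflection is harmless here, because the value of $S$ on a star depends only on its lengths and unsigned area. Eqn (D.2) gives $|S-S_{\rm ideal}|=O(\theta\Delta)$. With eqns (4.5) and (D.1),

$$h\ge S_{\rm ideal}+\sum_e\kappa_e\nu_{B(e)}+\Big(\frac s{12}-O(\theta)\Big)\Delta,$$

where $B(e)$ is the bond of $e$.

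Apply eqn (D.2) once more, with $u$ equal to $\varepsilon$ times the offsets. The length terms of $S_{\rm ideal}$ are exactly $-\sum_e\kappa_e\nu_{B(e)}$. If $o_x$ is the offset of the centre, the area term is

$$\frac{P\varepsilon^2}6\sum_j(o_j-o_x)\wedge(o_{j+1}-o_x)=\Phi(x).$$

Since $\theta/s$ is small, $h\ge\Phi(x)+s\Delta/24$. Q.E.D.
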